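# Tracking Shortest Paths over Drifting Links: Exact Local Regret Rates and the Value of Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online shortest path routing over links whose success probabilities keep changing. These probabilities follow independent reflected Brownian motions in a compact subinterval of $(0,1)$, with a known variance $1/M$ per packet, and we let $M\to\infty$. For almost every network state $\theta$, we determine the smallest regret per packet that a uniformly good source-routing policy can incur while the links are near $\theta$. It is $(\kappa(\theta)+o(1))\log^2(M)/M$. The constant $\kappa(\theta)$ solves an analogue of the Graves–Lai program, in which the divergence to a confusing state is replaced by the length of a curve leading to that state. This holds on every directed network, under both end-to-end and per-link feedback. On acyclic networks, hop-by-hop decisions do not improve on the per-link constant. We also determine the overall long-run regret, which is dominated by near-ties between paths. It is of order $W/\sqrt M$ for an explicit $W$, with constants that do not depend on the network. With per-link feedback, $W$ is comparable to the expected number of pivotal links. End-to-end feedback multiplies it by at most $\sqrt{(H+1)/2}$ when paths have at most $H$ hops, with equality on line networks. For each type of feedback, one policy attains both the local and the overall bound. The policy enumerates the paths, and we do not claim that it is efficient.

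## I. Introduction

A router that learns link qualities from its own traffic must occasionally use paths that look inferior. If the links never change, the need for such experiments fades. In wireless and overlay networks they do change, so a rejected path has to be re-examined for as long as the network operates. The relevant cost is then the loss per packet in steady state.

Talebi, Zou, Combes, Proutiere and Johansson [1] studied fixed links, on which a packet is retransmitted until it gets through. They expressed the optimal regret over $N$ packets as $c(\theta)\log N$, where $c(\theta)$ is the value of an optimization problem. They used these constants to compare end-to-end with per-link feedback, and source routing with hop-by-hop routing. Tracking the best path is part of their motivation, and they suggest sliding windows for slowly varying links, but their analysis is confined to fixed ones.

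This paper asks two questions about drifting links. How often must each inferior path be tried? And what are per-link feedback and hop-by-hop decisions worth? We let the success probabilities diffuse, so that they change appreciably over about $M$ packets. One might expect to pay the static regret $c(\theta)\log M$ once every $M$ packets. Both the order and the form of the constant turn out to be different. Our contributions are as follows.

**1. Regret lower bounds.** Near an interior state $\theta$ with a unique best path, every uniformly good policy asymptotically loses at least $\kappa(\theta)\log^2(M)/M$ per packet (Theorem 1). With fixed links, a policy must rule out each *state* in which another path is best. With drifting links, it must notice each *trajectory* leading to such a state, and $\kappa(\theta)$ is the cheapest way to do so. We also bound from below the overall regret of every policy, ties included (Theorem 3).

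**2. Routing policies.** We construct a policy, Track, that knows $M$ and attains $\kappa(\theta)$ at almost every $\theta$ simultaneously (Theorem 6). Its overall regret matches the lower bound up to a factor that depends only on the range of the success probabilities (Theorem 7).

| Routing | Feedback | Near almost every $\theta$ | Overall |
|---|---|---|---|
| Source | End-to-end | $\kappa_1(\theta)\log^2(M)/M$ | $\Theta(W_1/\sqrt M)$ |
| Source | Per-link | $\kappa_2(\theta)\log^2(M)/M$ | $\Theta(W_2/\sqrt M)$ |
| Hop-by-hop (acyclic networks) | Per-link | $\kappa_2(\theta)\log^2(M)/M$ | $\Theta(W_2/\sqrt M)$ |

*Table I. Leading terms of the optimal regret per packet as $M\to\infty$. The local rates concern uniformly good policies.*

Section II reviews earlier work and Section III sets up the problem. Section IV gives the lower bounds, Section V gives the policy, and Section VI concludes. The proofs are in the appendices.

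## II. Related Work

For stationary bandits, exact instance-dependent regret constants go back to Lai and Robbins [2] and, for structured problems, to Graves and Lai [3]. The routing bounds of [1] are derived from [3]. Later work on routing and combinatorial bandits addresses the computation of the Graves–Lai program [5], efficient learning from end-to-end feedback [6], and simultaneous stochastic and adversarial guarantees [7]. In all of these the benchmark is one fixed action.

Changing environments have been studied under abrupt changes [8], Lipschitz drift [9] and variation budgets [10], including linear [11] and combinatorial [12] problems. Krishnamurthy and Gopalan [13] give gap-dependent bounds for slowly varying arms. Min and Russo [14] bound regret through the entropy rate of the optimal action. These works do not identify an exact state-dependent constant.

The closest model is that of Slivkins and Upfal [4], from whom we take reflected Brownian drift and steady-state regret. They consider independent arms. For noisy observations and a fixed number of arms, their upper bound is, in our notation, of order $M^{-1/2}$ up to logarithmic factors. Theorems 3 and 7 establish this order for routing with no logarithmic loss, and determine its dependence on the network and the feedback. To our knowledge, the exact local rate of Theorems 1 and 6 is new even for two parallel links.

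Several ingredients are borrowed. The length of a curve weighted by the square root of a potential is Agmon's metric [15]. The associated action is classical in large deviations [16] and small-noise filtering [17]. Lai [18] showed that near-ties govern the average regret of stationary bandits. Our routine for near-ties combines successive elimination [19] with gap-dependent pauses in exploration, an idea also used in [13].

## III. Online Shortest Path Tracking Problems

### A. Network Model

The network is a directed graph $G=(V,E)$, possibly with parallel links. Let $\mathcal P$ be the set of loop-free paths from a given source to a given destination, viewed as sets of links. We assume that $|\mathcal P|\ge2$ and that every link lies on some path. Let $H=\max_p|p|$.

Fix $0<\theta_{\min}<\theta_{\max}<1$. Let $\Theta=[\theta_{\min},\theta_{\max}]^E$ and let $\mu$ be the uniform law on $\Theta$. The state of the network is
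$$\theta(t)=\Phi\big(\theta(0)+X(t/M)\big),\qquad t\ge0 .$$
Here $\theta(0)\sim\mu$, the process $X$ is an independent standard Brownian motion in $\mathbb R^E$, and $\Phi$ folds each coordinate into $[\theta_{\min},\theta_{\max}]$ by reflection. Thus $\theta(\cdot)$ is a stationary reflected Brownian motion. While the $n$-th packet travels, each attempt on link $i$ takes one slot and succeeds independently with probability $\theta_i(n)$.

The mean delay of path $p$ in state $\theta$ is $D_\theta(p)=\sum_{i\in p}1/\theta_i$. Put
$$\Gamma_{pq}(\theta)=D_\theta(q)-D_\theta(p),\qquad \Delta_p(\theta)=D_\theta(p)-\min_qD_\theta(q).$$
A state is a *tie* if it has several optimal paths. Otherwise $p^\star$ denotes its optimal path.

### B. Routing Policies and Feedback

We use the three policy sets of [1].

- In $\Pi_1$, the source selects a path and observes its total delay.
- In $\Pi_2$, the source selects a path and observes the delay on each of its links.
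- In $\Pi_3$, an outgoing link is selected before every attempt, using the outcomes of all earlier attempts. *All statements about $\Pi_3$ assume that $G$ is acyclic.*

Policies may be randomized and may depend on $G$, $\Theta$ and $M$. We write $p(n)$ for the path followed by packet $n$.

Let $\psi^p_\theta$ be the law of the feedback from one packet on path $p$, and let $I^p(\theta,\lambda)=\mathrm{KL}(\psi^p_\theta,\psi^p_\lambda)$. For $\Pi_1$, $\psi_\theta^p$ is the law of a sum of geometric variables. For $\Pi_2$ and $\Pi_3$ it is their joint law, so that
$$I^p(\theta,\lambda)=\sum_{i\in p}\mathrm{KLG}(\theta_i,\lambda_i),\qquad \mathrm{KLG}(u,v)=\log\frac uv+\frac{1-u}{u}\log\frac{1-u}{1-v}.$$

### C. Performance Metrics and Objectives

The regret per packet that a policy $\pi$ incurs in $U\subseteq\Theta$ is
$$R^\pi_M(U)=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E\big[\Delta_{p(n)}(\theta(n))\,\mathbf 1\{\theta(n)\in U\}\big].$$
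This is the excess expected delay over an oracle that always knows the current state (see Appendix A for $\Pi_3$). The *overall regret* is $R_M^\pi(\Theta)$.

Let $\ell=\log M$, and let $U_\rho$ be the Euclidean ball of radius $\rho$ around $\theta$. The *lower local rate* at $\theta$ is
$$\underline R^\pi(\theta)=\liminf_{\rho\to0}\ \liminf_{M\to\infty}\ \frac{M}{\ell^2}\,\frac{R_M^\pi(U_\rho)}{\mu(U_\rho)} .$$
The *upper local rate* $\overline R^\pi(\theta)$ is defined with two upper limits.

A policy that always uses one path has no regret where that path is optimal. As in the static theory, we exclude such policies from the local bound. We call $\pi$ *uniformly good* if $R_M^\pi(U)=O(M^{-1+\alpha})$ for every $\alpha>0$ and every compact $U$ without ties. Our objectives are the best local rate of a uniformly good policy and the best overall regret of any policy.

Throughout, $c$ and $C$ denote positive constants that depend only on $\theta_{\min}$ and $\theta_{\max}$. Constants written $C_G$ may also depend on the network.

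## IV. Fundamental Performance Limits

### A. Local Regret Lower Bounds

Let $\theta$ have a unique optimal path $p^\star$. Define
$$\Lambda(\theta)=\{\lambda\in\Theta:\lambda_i=\theta_i\ \ \forall i\in p^\star\},\qquad B(\theta)=\{\lambda\in\Lambda(\theta):\Delta_{p^\star}(\lambda)>0\}.$$
A *confusing curve* is a curve in $\Lambda(\theta)$ from $\theta$ to $B(\theta)$. All curves in this paper are Lipschitz. Traffic on $p^\star$ reveals nothing about motion along a confusing curve. For $x\in[0,\infty)^{\mathcal P}$, define the length of a curve $\gamma$ by
$$\mathrm{len}_{\theta,x}(\gamma)=\int_\gamma\sqrt{2\sum_{p}x_pI^p(\theta,\lambda)}\ \ |d\lambda| .$$
Let $\kappa_j(\theta)$ be the value of the following program, with the divergences of $\Pi_j$:
$$\inf_{x\ge0}\ \sum_{p}x_p\Delta_p(\theta)\quad\text{subject to}\quad \mathrm{len}_{\theta,x}(\gamma)\ge1\ \text{ for every confusing curve }\gamma. \tag{1}$$
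Thus $\kappa_3=\kappa_2$, and $\kappa_2\le\kappa_1$ by data processing. The value is positive exactly when $B(\theta)$ is nonempty. It is finite because a confusing curve must cross the region where the lead of $p^\star$ is at most half its initial value, and $\sum_pI^p(\theta,\cdot)$ is bounded away from zero there.

**Theorem 1.** *Let $j\in\{1,2,3\}$, with $G$ acyclic if $j=3$. For every uniformly good $\pi\in\Pi_j$ and every interior state $\theta$ that is not a tie,*
$$\underline R^\pi(\theta)\ge\kappa_j(\theta).$$

The program has the following heuristic reading. Suppose that a fraction $x_p\ell^2/M$ of the packets takes each inferior path $p$, and measure time in units of $M/\ell$ packets. The probability that the links follow $\gamma$ while the feedback keeps looking as though it came from $\theta$ is about
$$\exp\Big(-\ell\int\Big[\tfrac12|\dot\gamma|^2+\sum_px_pI^p(\theta,\gamma)\Big]dt\Big).$$
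Fast motion is unlikely, and slow motion is easily noticed. At the most dangerous speed the probability is $M^{-\mathrm{len}_{\theta,x}(\gamma)}$, and a uniformly good policy must keep it near or below $1/M$.

*Remark.* With fixed links and end-to-end feedback, the confusing states of [1] include permutations of the parameters along $p^\star$. These do not appear in (1), because the links cannot drift to a permuted state without changing the delay law of $p^\star$ on the way.

Under per-link feedback, the curves can be eliminated. Define
$$\mathrm{AG}(u,v)=\Big|\int_u^v\sqrt{2\,\mathrm{KLG}(u,s)}\,ds\Big| .$$

**Proposition 2.** *For $j=2,3$, the constraint in (1) is equivalent to*
$$\inf_{\lambda\in B(\theta)}\ \sum_{i\notin p^\star}\sqrt{z_i}\ \mathrm{AG}(\theta_i,\lambda_i)\ge1,\qquad z_i=\sum_{p\ni i}x_p .$$

The corresponding static constraint in [1] has $z_i\,\mathrm{KLG}$ in place of $\sqrt{z_i}\,\mathrm{AG}$.

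### B. Overall Regret Lower Bounds

For distinct paths $p,q$, define the *tie density*
$$\nu_{pq}=\lim_{\varepsilon\to0}\frac1{2\varepsilon}\,\mu\{|\Gamma_{pq}|\le\varepsilon,\ p\text{ or }q\text{ is optimal}\}.$$
The limit exists (Appendix A). With sums over unordered pairs, let
$$W_1=\sum_{\{p,q\}}\nu_{pq}\sqrt{|p\triangle q|\,|p\cup q|},\qquad W_2=W_3=\sum_{\{p,q\}}\nu_{pq}\,|p\triangle q| .$$

**Theorem 3.** *Let $j\in\{1,2,3\}$, with $G$ acyclic if $j=3$. Every $\pi\in\Pi_j$ satisfies*
$$\liminf_{M\to\infty}\sqrt M\,R_M^\pi(\Theta)\ge c\,W_j .$$

Call link $i$ *pivotal* at $\theta$ if the optimal path uses $i$ when $\theta_i$ is reset to $\theta_{\max}$, and avoids $i$ when $\theta_i$ is reset to $\theta_{\min}$.

**Proposition 4.** *Let $\mathrm{Piv}$ be the expected number of pivotal links under $\mu$. Then*
$$c\,\mathrm{Piv}\le W_2\le C\,\mathrm{Piv},\qquad W_2\le W_1\le\sqrt{\tfrac{H+1}2}\ W_2 .$$

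### C. Example

A line network has $H$ hops in series, each made of parallel links. Let $\zeta(i)$ be the best link in the hop of link $i$.

**Proposition 5.** *In a line network, $W_1=\sqrt{(H+1)/2}\,W_2$. At every interior state that is not a tie,*
$$\kappa_2(\theta)=\sum_{i\notin p^\star}\frac{1/\theta_i-1/\theta_{\zeta(i)}}{\mathrm{AG}(\theta_i,\theta_{\zeta(i)})^2}. \tag{2}$$
*If moreover $\theta_{\zeta(i)}-\theta_i<c$ for all $i$, then $\kappa_1(\theta)\ge cH\kappa_2(\theta)$.*

For $H=1$, formula (2) is the counterpart of the Lai–Robbins formula for drifting arms. When $\theta_{\zeta(i)}-\theta_i=\varepsilon$ is small, the $i$-th term is asymptotic to $4(1-\theta_i)/\varepsilon^3$. The static term is asymptotic to $2(1-\theta_i)/\varepsilon$.

## V. Routing Policies

We describe one source-routing policy for both types of feedback. The version for $\Pi_2$ also belongs to $\Pi_3$. We assume that $M$ is large and that all minimizers are selected measurably.

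### A. Blocks, Epochs and Surveys

Set
$$g=\lceil\log\ell\rceil,\qquad b=\Big\lceil\frac{M}{g^5\ell}\Big\rceil,\qquad \eta=\frac{b\ell}M\sim g^{-5}.$$
A *block* consists of $b$ consecutive packets, and an *epoch* of $g^9$ blocks. Write $\mathrm{TV}$ for total variation distance, and let
$$\delta(\theta,\lambda)=\max_p\mathrm{TV}(\psi_\theta^p,\psi_\lambda^p),\qquad \bar B(p)=\{\lambda\in\Theta:\Gamma_{pq}(\lambda)\le0\text{ for some }q\ne p\}.$$
A *survey* sends $\lceil g^3\ell\rceil$ packets on every path. It returns a state $\hat\theta$ that minimizes the largest, over $p$, of the total variation distances between $\psi^p_{\hat\theta}$ and the empirical law of the feedback on $p$.

### B. The Policy

**Algorithm 1: Track (one epoch).**

1. Take a survey and let $\hat p$ be optimal under $\hat\theta$. Choose $x\in[1/g,g]^{\mathcal P}$ to minimize $\sum_px_p\Delta_p(\hat\theta)$ under the following constraint: every curve in $\Theta$ from $\{\lambda:\delta(\lambda,\hat\theta)\le1/g\}$ to $\bar B(\hat p)$ has $\mathrm{len}_{\hat\theta,x}\ge1+4/g$. If no $x$ is feasible, go to step 3.
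2. *Normal mode.* In each block, first run a *check*: send $\lceil x_p\eta\ell\rceil$ packets on every path $p$. The check passes if each of their empirical laws is within $\ell^{-1/3}$ of $\psi^p_{\hat\theta}$ in total variation. If it passes, send the rest of the block on $\hat p$. Otherwise go to step 3.
3. *Safe mode, until the epoch ends.* In the rest of the current block and in each later block, take a new survey and let $Q=\{p:\Delta_p(\hat\theta)\le g^{-1/3}\}$. If $|Q|=1$, use that path. Otherwise repeat episodes of Race on $Q$, stopping when the block ends.

Race uses $w=\max_{p,q\in Q}|p\triangle q|$. It sets $v=w$ under per-link feedback and $v=\max_{p,q\in Q}|p\cup q|$ under end-to-end feedback. Its scales are
$$r_0=(vw/M)^{1/4},\qquad \tau=v/r_0^2,\qquad r_i=2^ir_0,\qquad T_i=\lceil2^{3i/2}\tau\rceil .$$
Over $\tau$ packets, the sampling error and the drift of a delay difference are both of order $r_0$.

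**Algorithm 2: Race (one episode).** Start with all paths of $Q$ alive. For stages $i=\lfloor\log_2\tau\rfloor,\dots,1,0$:

1. Run $\lceil2^{-i}\tau\rceil$ rounds, each sending one packet on every live path.
2. Compute estimates $\hat D(p)$ from this stage alone. Under end-to-end feedback, average the delays of $p$. Under per-link feedback, add the average delays of the links of $p$.
3. Discard every $q$ with $\hat D(q)>\min_{p\text{ alive}}\hat D(p)+r_i$.
4. If one path remains or $i=0$, send the next $T_i$ packets on a remaining path and end the episode.

### C. Regret Guarantees

Call $\theta$ *regular* if it is interior, is not a tie, has pairwise distinct coordinates, and satisfies $\sum_{i\in p^\star\setminus q}1/\theta_i\ne|q\setminus p^\star|/\theta_{\max}$ for all $q\ne p^\star$. Almost every state is regular.

**Theorem 6.** *For $j=1,2$, the policy $\pi=$ Track in $\Pi_j$ is uniformly good, and $\overline R^\pi(\theta)\le\kappa_j(\theta)$ at every regular $\theta$.*

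**Theorem 7.** *For $j=1,2$, the same policy satisfies*
$$\limsup_{M\to\infty}\sqrt M\,R^\pi_M(\Theta)\le C\,W_j .$$

Together with Theorems 1 and 3, these results give Table I.

## VI. Conclusions and Future Work

Under slow Brownian drift, the optimal cost of monitoring inferior paths at a regular state is given exactly by a shortest-curve version of the Graves–Lai program. The overall cost is set by the ties. Per-link feedback reduces it by a factor of order at most $\sqrt H$, and this order is reached on line networks. On acyclic networks, hop-by-hop decisions improve neither the local constant nor the order of the overall regret.

Our results are asymptotic in $M$ for a fixed network. Track needs to know $M$, lists all paths, and solves a semi-infinite program in every epoch. Efficient policies, adaptation to an unknown $M$, and the exact constant in the overall regret remain open.

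## Appendix A. Preliminaries

We take $M$ large enough, depending on the network. An event is *negligible* if its probability is $O(M^{-k})$ for every $k$, uniformly in the packet index.

### 1. Elementary estimates

Folding is a contraction, so $|\theta(t)-\theta(t')|\le|X(t/M)-X(t'/M)|$. Hence it is negligible that the state moves by more than $1/g$ within a block. It is also negligible that it moves by more than $M^{-1/3}$ within $\ell^2$ consecutive packets of a given epoch. Surveys, checks and rounds of Race are all shorter than $\ell^2$ packets.

Let $|y|$ be the total delay in a feedback value $y$. Then
$$|\log\psi^p_\theta(y)-\log\psi_\lambda^p(y)|\le C|y|\,|\theta-\lambda| . \tag{3}$$
This is immediate for per-link feedback, and it survives summation over delay vectors with the same total. Delays have uniformly exponential tails. It follows that $I^p$ is continuous, and is $C_G$-Lipschitz in its second argument. Moreover,
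$$\delta(\theta,\lambda)\le C_G|\theta-\lambda|,\qquad |D_\theta(p)-D_\lambda(p)|\le C_G\sqrt{\delta(\theta,\lambda)}, \tag{4}$$
by (3) and by Cauchy–Schwarz respectively.

### 2. Hop-by-hop policies

Condition on the trajectory and on the earlier packets. In an acyclic network, packet $n$ has one success on each link of $p(n)$ and none elsewhere. Its expected number of attempts on link $i$ is therefore $\mathbb P(i\in p(n))/\theta_i(n)$. One attempt contributes $\theta_i\mathrm{KLG}(\theta_i,\lambda_i)$ to the expected log-likelihood ratio against $\lambda$. So the expected delay is $\mathbb E D_{\theta(n)}(p(n))$, and the expected log-likelihood ratio is $\mathbb EI^{p(n)}(\theta(n),\lambda)$. Both formulas are the same as in $\Pi_2$.

### 3. Tie densities

Use the coordinates $m_i=1/\theta_i$. Then $\Theta$ is a cube and each $\Gamma_{pq}$ is linear. The law $\mu$ has a continuous product density $f$ on the cube, with factors between $c$ and $C$.

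Fix $i\in q\setminus p$. Write $m=m^\circ+ye_i$, where $y=\Gamma_{pq}(m)$ and $m^\circ$ lies in the hyperplane $\{\Gamma_{pq}=0\}$. We parametrize $m^\circ$ by the other coordinates $m_{-i}$.

Since $|p\triangle q|\ge2$, this hyperplane contains no facet of the cube. Since three distinct $0/1$ vectors are never collinear, no third path is tied with $p$ and $q$ on all of it. Thus almost every $m^\circ$ at which $p$ and $q$ are optimal is interior and has no other optimal path. Call such points *simple*. Dominated convergence gives
$$\nu_{pq}=\int f(m^\circ)\,\mathbf 1\{p,q\text{ optimal at }m^\circ\}\,dm_{-i}. \tag{5}$$

### 4. Three lemmas

**Lemma 1.** *Condition on the past up to a stopping time $n$, and let $1\le k\le b$. If $\theta(n)$ is at distance at least $1/g$ from the boundary, then*
$$\Big\|\max_{t\le k}|\Gamma_{pq}(\theta(n+t))-\Gamma_{pq}(\theta(n))|\Big\|_{12}\le C\sqrt{|p\triangle q|\,k/M}.$$
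*Without the condition on $\theta(n)$, this holds with $C_G$ in place of $C$.*

*Proof.* Put $a=|p\triangle q|k/M\le1$. Until the boundary is reached, Itô's formula writes the change as a martingale with quadratic variation at most $\theta_{\min}^{-4}a$, plus a drift of size at most $\theta_{\min}^{-3}a$. Reaching the boundary is negligible and $\Gamma_{pq}$ is bounded. The Burkholder–Davis–Gundy inequality gives the first claim. The second holds because $\Gamma_{pq}\circ\Phi$ is Lipschitz. ∎

**Lemma 2.** *Let $n\ge J\ge1$. Let $\xi:[n-J,n]\to\mathbb R^E$ be deterministic and linear between integers, with $\xi(n-J)=0$. Put $K=\frac M2\sum_t|\xi(t)-\xi(t-1)|^2$. Let $A$ be an event determined by $\theta(\cdot)$ on this window. Suppose that on $A$ we have $\theta(n-J)\in U$ and $\theta(n)+\xi(n)\in U'$, and that both $\theta(\cdot)$ and $\theta(\cdot)+\xi(\cdot)$ stay in the interior of $\Theta$. Then for every policy, path $p$ and $s>0$,*
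$$s\,\mathbb P(A,\,p(n)=p)\le e^s\,\mathbb P(\theta(n)\in U',\,p(n)=p)+(K+\sqrt{2K}+1)\mu(U)+\mathbb E\Big[\mathbf 1_A\!\!\sum_{t=n-J+1}^n\!\! I^{p(t)}\big(\theta(t),\theta(t)+\xi(t)\big)\Big].$$

*Proof.* Condition on the past up to packet $n-J$. Until it meets the boundary, $\theta(\cdot)$ is a free Brownian motion. By the Cameron–Martin formula, shifting it by $\xi$ multiplies its likelihood by $e^{-K-Y}$. Here $Y$ is a centered Gaussian variable of variance $2K$, independent of the past. The shift also multiplies the likelihood of the window's feedback by $e^{-L}$, where $L$ is the log-likelihood ratio. Therefore
$$\mathbb P(\theta(n)\in U',p(n)=p)\ge\mathbb E\big[\mathbf 1_A\mathbf 1\{p(n)=p\}e^{-K-Y-L}\big].$$
Apply $s\le e^{s-z}+z^+$ with $z=K+Y+L$, and use $\mathbb E|Y|\le\sqrt{2K}$. Given the trajectory, $\mathbb Ee^{-L}=1$, so $\mathbb EL^+\le\mathbb EL+1$. The conditional mean $\mathbb EL$ is the expected sum of the divergences. ∎

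**Lemma 3.** *Let $\lambda\in\Theta$ be obtained from $\theta$ by adding $t\ge0$ to the parameters of $\beta$ links of a path $q$, where $\beta t^2\le c$. Then $I^p(\theta,\lambda)\le C\beta t^2$ for every $p$. Under end-to-end feedback, $I^q(\theta,\lambda)\le C\beta^2t^2/|q|$.*

*Proof.* The first bound follows from $\mathrm{KLG}(u,u+t)\le Ct^2$ and data processing. It implies the second if $\beta\ge|q|/2$. Assume now that $\beta<|q|/2$.

The identity
$$\frac{u}{1-(1-u)z}=\exp\sum_{k\ge1}\frac{(1-u)^k(z^k-1)}k$$
shows that a geometric delay with parameter $u$ has an independent Poisson summand of mean $1-u$. So the total delay on the unchanged links of $q$ has a Poisson summand of mean $a\ge c|q|$. Let $P_k$ be the law of this total delay plus $k$. Shifting a Poisson$(a)$ law by one gives $\chi^2$-divergence $1/a$. Data processing and the triangle inequality for the Hellinger distance give
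$$\|\sqrt{P_k}-\sqrt{P_{k'}}\|_2^2\le(k-k')^2/a .$$

Draw the delays of the changed links under $\lambda$. Let $S$ be their sum and $Z$ their likelihood ratio of $\theta$ to $\lambda$. Let $(S',Z')$ be an independent copy. Then $\psi^q_\lambda=\mathbb EP_S$ and $\psi^q_\theta-\psi^q_\lambda=\frac12\mathbb E[(Z-Z')(P_S-P_{S'})]$. By Cauchy–Schwarz, pointwise,
$$(\psi^q_\theta-\psi^q_\lambda)^2\le\psi^q_\lambda\ \mathbb E\big[(Z-Z')^2(\sqrt{P_S}-\sqrt{P_{S'}})^2\big].$$
Since $\mathrm{KL}\le\chi^2$, we get $I^q(\theta,\lambda)\le\|Z-Z'\|_4^2\,\|S-S'\|_4^2/a$.

The variable $Z$ is a product of $\beta$ independent factors of mean one. By (3), each is within $Ct$ of $1$ in $L^4$. The partial products thus have fourth moments at most $(1+Ct^2)^\beta\le C$. Burkholder's inequality gives $\|Z-1\|_4^2\le C\beta t^2$, and also $\|S-S'\|_4^2\le C\beta$. ∎

In the next two appendices, $\langle a_n\rangle$ is the limit of the Cesàro means of a bounded sequence along a fixed free ultrafilter. This functional is linear, positive and shift-invariant, and it is at most the upper Cesàro limit.

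## Appendix B. Proof of Theorem 1

Assume $\underline R^\pi(\theta)<\infty$. For $p\ne p^\star$, let
$$x_p(\rho,M)=\frac M{\ell^2\mu(U_\rho)}\big\langle\mathbb P(p(n)=p,\ \theta(n)\in U_\rho)\big\rangle .$$
The gaps are continuous and positive at $\theta$. Passing to subsequences, first in $M$ and then in $\rho$, we obtain a finite limit $x$ with $\sum_{p\ne p^\star}x_p\Delta_p(\theta)\le\underline R^\pi(\theta)$. It remains to show that $x$ is feasible in (1).

Let $\gamma$ be a confusing curve. Contracting it slightly towards $\theta$, we may assume that it lies in the interior. Two distinct paths differ on some link outside $p^\star$, since their difference is a nonzero circulation and $p^\star$ supports none. By appending a short segment in $\Lambda(\theta)$, we may therefore assume that the endpoint is not a tie. These changes alter the length arbitrarily little.

Fix $\varepsilon\in(0,1)$ and let $\mathcal V=\sum_{p\ne p^\star}x_pI^p(\theta,\cdot)$. Parametrize $\gamma$ on $[0,T]$ with speed $\sqrt{2(\mathcal V+\varepsilon)}$. Apply Lemma 2 with $p=p^\star$, $U=U_\rho$ and
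$$J=\lceil TM/\ell\rceil,\qquad \xi(n-J+k)=\gamma(kT/J)-\theta,\qquad s=(1-\varepsilon)\ell .$$
Let $A$ be the event that the state stays in $U_\rho$ throughout the window. Let $U'$ be the closed ball of radius $\rho$ around $\gamma(T)$. The hypotheses hold for small $\rho$. Average over $n$ and consider each term as $M\to\infty$.

- Since $J/M\to0$, we have $\mathbb P(A)\to\mu(U_\rho)$. Since $\pi$ is uniformly good, $\langle\mathbb P(A,p(n)=p^\star)\rangle\to\mu(U_\rho)$ as well.
- The set $U'$ has no ties, and $\Delta_{p^\star}$ is bounded away from zero on it. Uniform goodness gives $e^s\langle\mathbb P(\theta(n)\in U',p(n)=p^\star)\rangle\to0$.
- By Cauchy–Schwarz, $K\le\frac\ell2\int_0^T|\dot\gamma|^2$.
- Packets on $p^\star$ contribute no divergence, because $\xi$ vanishes on $p^\star$. By shift invariance, the last term is at most
$$\mu(U_\rho)\frac{\ell^2}M\sum_{k=1}^J\sum_{p\ne p^\star}x_p(\rho,M)\sup_{\theta'\in U_\rho}I^p\big(\theta',\theta'+\gamma(kT/J)-\theta\big).$$

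Divide by $\ell\mu(U_\rho)$. Let $M\to\infty$ and then $\rho\to0$ along the subsequences. This gives
$$1-\varepsilon\le\int_0^T\Big(\tfrac12|\dot\gamma|^2+\mathcal V(\gamma)\Big)dt\le\int_\gamma\sqrt{2(\mathcal V+\varepsilon)}\,|d\lambda| .$$
Letting $\varepsilon\to0$ yields $\mathrm{len}_{\theta,x}(\gamma)\ge1$. ∎

## Appendix C. Proof of Theorem 3

For each pair with $\nu_{pq}>0$, choose a compact set $S_{pq}$ of simple points that carries at least half of the integral (5). These sets are disjoint. Choose disjoint open neighborhoods $O_{pq}$ in the interior, on which all paths other than $p,q$ have gaps bounded away from zero.

Fix a pair, labeled so that $\beta:=|q\setminus p|\ge|p\setminus q|$. Put
$$R=\big\langle\mathbb E[\Delta_{p(n)}(\theta(n))\mathbf 1\{\theta(n)\in O_{pq}\}]\big\rangle .$$
Let $v=|q|$ if $j=1$, and $v=\beta$ otherwise. We have $\beta\ge|p\triangle q|/2$ and $|q|\ge|p\cup q|/2$. Summing over pairs, it therefore suffices to prove $R\ge c\,\nu_{pq}\sqrt{v\beta/M}$ for large $M$.

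Set $J=\lceil\sqrt{vM/\beta}\rceil$ and $r=a(v\beta/M)^{1/4}$, where $a$ is a constant chosen next. In the coordinates of (5), let
$$U=\{m^\circ+ye_i:\ m^\circ\in S_{pq},\ 2r\le y\le3r\}.$$
For large $M$, $\mu(U)\ge r\nu_{pq}/3$. Let $A$ be the event that $\theta(n-J)\in U$ and that, during the window, the state moves by at most $M^{-1/8}$ and $\Gamma_{pq}$ changes by at most $r$. By Lemma 1, we can fix $a\le C$ so that $\mathbb P(A)\ge\mu(U)/2$.

Let $\xi$ increase linearly from $0$ to $5r/\beta$ on each link of $q\setminus p$, and vanish on the other links. On $A$, both trajectories stay in $O_{pq}$, and $r\le\Gamma_{pq}(\theta(n))\le4r$. Raising a success probability by $t$ lowers the mean delay by at least $t$. So on $A$ the shifted endpoint lies in $U'=O_{pq}\cap\{\Gamma_{pq}\le-r\}$. By the definition of $R$,
$$\langle\mathbb P(A,p(n)\ne p)\rangle\le R/r,\qquad\langle\mathbb P(\theta(n)\in U',p(n)=p)\rangle\le R/r .$$

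We have $K=25Mr^2/(2\beta J)\le C$. Packets on $p$ carry no divergence. By Lemma 3, a packet on $q$ carries at most $Cr^2/v\le C/J$, and a packet on any other path at most $C_G/J$. The frequency with which other paths are used in $O_{pq}$ is at most $C_GR$. Lemma 2, averaged over $n$, therefore gives
$$s\Big(\frac{\mu(U)}2-\frac Rr\Big)\le e^s\frac Rr+C_1\mu(U)+C_GR,$$
where $C_1$ depends only on $\theta_{\min},\theta_{\max}$. Take $s=4C_1$. Once $C_Gr\le1$, we obtain $R\ge c\,r\mu(U)\ge c\,r^2\nu_{pq}/3$, as required. ∎

## Appendix D. Proofs of Propositions 2, 4 and 5

*Proposition 2.* Put $\mathcal V_i(u)=z_i\mathrm{KLG}(\theta_i,u)$ for $i\notin p^\star$. Along any curve in $\Lambda(\theta)$, Cauchy–Schwarz gives
$$\sqrt{2\textstyle\sum_i\mathcal V_i}\ |\dot\gamma|\ge\sum_i\sqrt{2\mathcal V_i}\,|\dot\gamma_i| .$$
So a curve from $\theta$ to $\lambda$ has length at least $\sum_i\sqrt{z_i}\,\mathrm{AG}(\theta_i,\lambda_i)$.

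Conversely, let each coordinate wait at $\theta_i$ and then move to $\lambda_i$ with speed $\sqrt{2(\mathcal V_i+\varepsilon)}$, all coordinates arriving together. The length of this curve is at most
$$\sum_i\int\big(\tfrac12\dot\gamma_i^2+\mathcal V_i\big)dt\le\sum_i\Big|\int_{\theta_i}^{\lambda_i}\sqrt{2(\mathcal V_i+\varepsilon)}\,du\Big| .$$
Let $\varepsilon\to0$. ∎

*Proposition 4.* Write $W_2=\sum_i\sum_{\{p,q\}:\,i\in p\triangle q}\nu_{pq}$, and apply (5) in coordinate $i$ to the inner sum. For almost every $m_{-i}$, exactly one pair contributes if $i$ is pivotal, and none contributes otherwise. The $i$-th factor of $f$ lies between $c$ and $C$, which proves the first claim. For the second, note that
$$1\le\frac{|p\cup q|}{|p\triangle q|}=1+\frac{|p\cap q|}{|p\triangle q|}\le\frac{H+1}2 .\qquad∎$$

*Proposition 5.* At a simple tie in a line network, the two paths differ in exactly one hop. Then $|p\triangle q|=2$ and $|p\cup q|=H+1$, which gives the first claim.

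The objective of (1) equals $\sum_{i\notin p^\star}z_i(1/\theta_i-1/\theta_{\zeta(i)})$. Every $z\ge0$ is realized by paths that leave $p^\star$ in one hop. A point of $\Lambda(\theta)$ belongs to $B(\theta)$ exactly when $\lambda_i>\theta_{\zeta(i)}$ for some $i$. By Proposition 2, the constraint is $z_i\ge\mathrm{AG}(\theta_i,\theta_{\zeta(i)})^{-2}$ for all $i\notin p^\star$. This proves (2).

For the last claim, use the curve that raises $\theta_i$ to just above $\theta_{\zeta(i)}$. Along it, Lemma 3 and Pinsker's inequality bound each end-to-end divergence by $(C/H)\mathrm{KLG}(\theta_i,\lambda_i)$. The divergence is zero for paths that avoid $i$. Feasibility thus forces $z_i\ge cH\,\mathrm{AG}(\theta_i,\theta_{\zeta(i)})^{-2}$. ∎

## Appendix E. Proof of Theorem 6

### 1. Surveys and safe mode

Consider $k$ independent feedback values from one path. By the uniform exponential tails, the expected total variation distance between their empirical law and their average law is at most $C_G/\sqrt k$. Changing one value changes this distance by at most $1/k$. By McDiarmid's inequality, outside a negligible event, a survey ending with packet $t$ satisfies
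$$\delta(\hat\theta,\theta(t))\le1/g . \tag{6}$$
By (4), the estimated mean delays are then accurate to $C_Gg^{-1/2}$ for the rest of the block. So in safe mode, outside a negligible event, for every packet $n$ of the block after the survey,
$$Q\text{ contains all paths optimal at }\theta(n),\quad\text{and}\quad\Delta_q(\theta(n))\le2g^{-1/3}\ \ \forall q\in Q. \tag{7}$$

### 2. Errors in normal mode

**Lemma 4.** *For every $n$, the probability that packet $n$ is sent on $\hat p$ after a passed check while $\theta(n)\in\bar B(\hat p)$ is at most $1/M$.*

*Proof.* Condition on the past up to the end $t_1$ of the opening survey, and assume (6). This fixes $\hat\theta$, $\hat p$ and $x$. Let $\mathcal V=\sum_px_pI^p(\hat\theta,\cdot)$, which is $C_Gg$-Lipschitz. Suppose that $n$ lies in the $J$-th block of the epoch, so $J\le g^9$. Let $t_k$ be the last packet before the $k$-th check, and put $t_{J+1}=n$. Write $\lambda_k=\theta(t_k)$ and $d_k=|\lambda_{k+1}-\lambda_k|$.

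*Probability of passing the checks.* Condition also on the trajectory, and assume that it moves by at most $M^{-1/3}$ during each check. Let $\varphi$ be the function $\log(\psi^p_{\hat\theta}/\psi^p_{\lambda_k})$ clipped to $[-g,g]$. For each packet on $p$ in the $k$-th check,
$$\mathbb Ee^\varphi\le1+e^{-g}+C_Ge^gM^{-1/3}.$$
If the check passes, then by (3) the empirical mean of $\varphi$ is at least
$$I^p(\hat\theta,\lambda_k)-C_Ge^{-g/C_G}-2g\ell^{-1/3}.$$
All error terms here are bounded by a negative power of $\ell$. By Markov's inequality and independence, the first $J$ checks all pass with conditional probability at most
$$\exp\Big(-\ell\sum_{k\le J}\eta\mathcal V(\lambda_k)+o(\ell/g)\Big). \tag{8}$$

*Length of the trajectory.* The segment from $\lambda_k$ to $\lambda_{k+1}$ has length at most
$$d_k\sqrt{2(\mathcal V(\lambda_k)+C_Ggd_k)}\le\frac{d_k^2}{2\eta}+\eta\mathcal V(\lambda_k)+C_G\eta gd_k\le\Big(1+\frac1g\Big)\frac{d_k^2}{2\eta}+\eta\mathcal V(\lambda_k)+C_G\eta^3g^3 .$$
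If $\theta(n)\in\bar B(\hat p)$, these lengths add up to at least $1+4/g$, by the choice of $x$. Sum over $k$, multiply by $1-2/g$, and use $J\eta^3g^3=O(g^{-3})$. This gives
$$\sum_{k\le J}\eta\mathcal V(\lambda_k)\ge1+\frac1g-\Big(1-\frac1g\Big)\sum_{k\le J}\frac{d_k^2}{2\eta}. \tag{9}$$

*Averaging over the trajectory.* The $d_k$ are bounded by the norms of independent Brownian increments, whose coordinates have variance at most $b/M=\eta/\ell$. Therefore
$$\mathbb E\exp\Big(\ell\Big(1-\frac1g\Big)\sum_k\frac{d_k^2}{2\eta}\Big)\le g^{|E|J/2}=e^{o(\ell/g)} .$$
With (8) and (9), this bounds the probability by $M^{-1}e^{-(1-o(1))\ell/g}$, plus negligible terms. ∎

Let $U$ be compact and without ties. By Lemma 4 and (7), packets outside surveys and checks contribute $O(1/M)$ to $R^\pi_M(U)$. Surveys and checks make up a fraction at most $C_Gg^3\ell/b=M^{-1+o(1)}$ of the packets. Hence Track is uniformly good.

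### 3. Stability of the program

**Lemma 5.** *Let $\theta$ be regular and $\varepsilon>0$. There exist $x\in(0,\infty)^{\mathcal P}$ with $\sum_px_p\Delta_p(\theta)\le\kappa_j(\theta)+\varepsilon$, and $\alpha>0$, with the following property. Whenever $\delta(\theta',\theta)\le\alpha$, every curve in $\Theta$ from $\{\lambda:\delta(\lambda,\theta)\le\alpha\}$ to $\bar B(p^\star)$ has $\mathrm{len}_{\theta',x}\ge1+\alpha$.*

*Proof.* We first identify $\mathcal Z=\{\lambda:\delta(\lambda,\theta)=0\}$. Under per-link feedback, $\mathcal Z=\{\theta\}$. Under end-to-end feedback, we use [1, Lemma 2]: the law of a sum of independent geometric variables determines their parameters up to order. The coordinates of $\theta$ are distinct and every link lies on a path. So each $\lambda\in\mathcal Z$ arises from $\theta$ by a permutation of links that maps every path to itself. Such permutations are isometries and preserve every law $\psi^p$. Thus $\mathcal Z$ is finite. By compactness and symmetry, it suffices to treat states $\theta'$ and starting points that are close to $\theta$ in Euclidean distance.

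Write $\Lambda=\Lambda(\theta)$. Slightly enlarging a near-optimal solution of (1), choose $x_p>0$ for $p\ne p^\star$ with cost at most $\kappa_j(\theta)+\varepsilon$, such that all confusing curves have length at least $1+3a$ for some $a>0$. On $\Lambda$, the function $\mathcal V=\sum_{p\ne p^\star}x_pI^p(\theta,\cdot)$ vanishes only at points of $\mathcal Z$.

Surround these points by disjoint closed balls of radius $\sigma$. Take $\sigma$ so small that any $|\mathcal Z|+2$ segments in $\Lambda$ of Euclidean length at most $2\sigma$ have total $\mathrm{len}_{\theta,x}$ at most $a$. Let $\tilde\lambda$ denote the projection of $\lambda$ on $\Lambda$. Choose $\sigma'\le\sigma$ so small that the following hold whenever $|\lambda-\tilde\lambda|\le\sigma'$.

(a) If $\lambda\in\bar B(p^\star)$, then $\tilde\lambda$ is within $\sigma$ of $B(\theta)$.

(b) If $|\theta'-\theta|\le\sigma'$ and $\tilde\lambda$ is outside the balls, then $\sum_{p\ne p^\star}x_pI^p(\theta',\lambda)\ge\big(\frac{1+a}{1+2a}\big)^2\mathcal V(\tilde\lambda)$.

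(c) If $\lambda\ne\tilde\lambda$, then $I^{p^\star}(\theta,\lambda)>0$.

Property (b) follows from uniform continuity, and (c) from [1, Lemma 2]. For (a), by compactness it suffices to show that every $\lambda\in\Lambda\cap\bar B(p^\star)$ is in the closure of $B(\theta)$. Such a point either lies in $B(\theta)$ or has $\Gamma_{p^\star q}(\lambda)=0$ for some $q\ne p^\star$. In the second case, regularity gives a link $i\in q\setminus p^\star$ with $\lambda_i<\theta_{\max}$, and raising $\lambda_i$ leads into $B(\theta)$.

By (c), for $\theta'$ near $\theta$, the function $I^{p^\star}(\theta',\cdot)$ is bounded away from zero on the shell $\{\sigma'/2\le|\lambda-\tilde\lambda|\le\sigma'\}$. Choose $x_{p^\star}$, which costs nothing, so large that crossing this shell takes length at least $1+a$.

It remains to consider a curve to $\bar B(p^\star)$ that starts within $\sigma'/2$ of $\theta$ and stays within $\sigma'$ of $\Lambda$. Project it on $\Lambda$. For each ball in turn, replace the part between the first and last visits by a segment. Then join its ends to $\theta$ and to $B(\theta)$, using (a). The result is a confusing curve. So the part of the projection outside the balls has $\mathrm{len}_{\theta,x}$ at least $1+2a$. Projection does not increase speed, and (b) shows that the original curve has $\mathrm{len}_{\theta',x}\ge1+a$. ∎

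### 4. The cost of surveys and checks

Fix a regular $\theta$ and $\varepsilon>0$. An epoch has $g^9b$ packets, so a regret of $\ell^2/M$ per packet corresponds to $g^9\eta\ell\sim g^4\ell$ per epoch. The opening survey costs at most $C_Gg^3\ell=o(g^4\ell)$.

Call an epoch *calm* if both of the following hold.

- The state stays within $\ell^{-1/3}$ of its initial value.
- Every empirical law from the opening survey and the checks is within $\ell^{-1/3}/3$ of the corresponding law at the initial state.

Each of these samples has at least $\ell/g^6$ packets, and the epoch lasts about $g^4M/\ell$ packets. So each of these distances has mean at most $C_Gg^3\ell^{-1/2}$. By Markov's inequality and a union bound, an epoch fails to be calm with probability at most $C_Gg^{12}\ell^{-1/6}$. The surveys and checks of an epoch never cost more than $C_Gg^{12}\ell$. Epochs that are not calm therefore contribute $o(\ell)$ in expectation.

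Consider a calm epoch that visits $U_\rho$, with $\rho$ small and $M$ large. By (4) and Lemma 5, $\hat p=p^\star$, and the program in step 1 is feasible with value at most $\kappa_j(\theta)+2\varepsilon$. The estimate $\hat\theta$ is within $\frac23\ell^{-1/3}$ of the initial state in the distance $\delta$, so every check passes. By (4), $|\Delta_p(\theta(n))-\Delta_p(\hat\theta)|\le C_G\ell^{-1/6}$ throughout the epoch. Since $x_p\le g$, the checks cost at most $(\kappa_j(\theta)+3\varepsilon)g^9\eta\ell$.

A calm epoch that visits $U_\rho$ starts in $U_{\rho+\ell^{-1/3}}$, which has probability $\mu(U_\rho)+o(1)$. Hence $\overline R^\pi(\theta)\le\kappa_j(\theta)+3\varepsilon$. ∎

## Appendix F. Proof of Theorem 7

By Appendix E, packets sent outside Race contribute $M^{-1+o(1)}$ to the overall regret. By (7), we may measure the regret of Race against the best path in $Q$.

### 1. One episode

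Let $\sigma(n)$ be the difference between the two smallest mean delays in $Q$ at packet $n$, and put
$$F(y)=r_0(1+y/r_0)^{-3/2}.$$
Call an episode *ordinary* if $|Q|=2$ and it starts at distance at least $1/g$ from the boundary. Call it *cut* if the end of the block interrupts it.

**Lemma 6.** *Given the past at the start of an episode, its expected regret is at most*
$$C'\,\mathbb E\Big[\sum_{n\text{ in the episode}}F(\sigma(n))+\tau r_0\mathbf 1\{\text{cut}\}\Big],$$
*where $C'=C$ for ordinary episodes and $C'=C_G$ otherwise.*

*Proof.* In this proof $C'$ may change from line to line. The sampling stages take at most $4|Q|\tau$ packets in total. Let $Z_i$ be the largest change of any $\Gamma_{pq}$, $p,q\in Q$, over the first $4|Q|\tau+T_i$ packets, not going beyond the block. Since $w\tau/M=r_0^2$, Lemma 1 gives
$$\|Z_i\|_{12}\le C'2^{3i/4}r_0 . \tag{10}$$

Say that a completed stage $i$ *fails* if, for some live $p,q$, the estimate $\hat D(q)-\hat D(p)$ differs from the initial value of $\Gamma_{pq}$ by more than $r_i/2$. This error has three parts.

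- The sampling noise is, given the trajectory and the earlier stages, a weighted sum of independent centered geometric variables. Its squared weights add up to at most $2v\,2^i/\tau=2^{i+1}r_0^2$.
- The drift since the start of the episode contributes at most $Z_0$.
- The drift within single rounds contributes $O(M^{-1/3})=o(r_0)$ in $L^{12}$.

By Burkholder's inequality, the error has $L^{12}$ norm at most $C'2^{i/2}r_0$. Hence
$$\mathbb P(\text{stage }i\text{ fails})\le C'2^{-6i}. \tag{11}$$

*Step 1: the expected regret is at most $C'\tau r_0$.* Let $y_q$ be the initial gap of $q$ within $Q$, and fix $p_0$ with $y_{p_0}=0$. If stage $i$ is reached with no earlier failure, then $p_0$ is alive and all live paths have $y_q\le3r_i$. This holds at the first stage because $\tau r_0\to\infty$, and afterwards by the elimination rule. We bound three contributions.

The sampling in stages reached with no earlier failure costs at most
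$$\sum_{q\in Q}\ \sum_{i:\,3r_i\ge y_q}\frac{2\tau r_0}{r_i}\,y_q+4|Q|\tau Z_0 ,$$
whose mean is at most $C'\tau r_0$.

If the first failure occurs at stage $i$, the rest of the episode costs at most $(4|Q|\tau+T_i)(3r_i+Z_i)$. By (10), (11) and Cauchy–Schwarz, this case contributes at most $C'\tau r_02^{-i/2}$.

Suppose that no stage fails and that the sampling ends at stage $i$. If $i=0$, the last $T_0$ packets cost at most $T_0(3r_0+Z_0)$. If $i>0$, the selected path is $p_0$, and every discarded path has $y_q>r_i/2$. The last $T_i$ packets then cost at most $T_iZ_i\mathbf 1\{Z_i>r_i/2\}$. By (10), the mean of this is at most $C'\tau r_02^{-i/2}$. Summing over $i$ completes Step 1.

*Step 2: the expectation in the lemma is at least $\tau r_0/C'$.* By (10) and (11), there is $i_0\le C'$ such that for all $i\ge i_0$, with probability at least $1/2$, no stage of index at least $i$ fails and $Z_i\le r_i$. Let $\sigma_0$ be the initial value of $\sigma$.

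If $\sigma_0\ge2r_{i_0}$, choose $i$ with $2r_i\le\sigma_0<4r_i$. On the above event, only one path remains by the end of stage $i$. Unless it is cut, the episode then has at least $T_i$ packets, and $\sigma(n)\le5r_i$ during the first $T_i$ of them. Thus $\sum_nF(\sigma(n))\ge6^{-3/2}\tau r_0$.

If $\sigma_0<2r_{i_0}$, then with probability at least $1/2$ we have $Z_0\le C'r_0$. An episode that is not cut has at least $\tau$ packets, and again $\sum_nF(\sigma(n))\ge\tau r_0/C'$. ∎

### 2. Summing over episodes

Each block has at most one cut episode. The corresponding term costs at most $C_G\tau r_0/b=M^{-3/4+o(1)}$ per packet.

Let $\mathcal E_M$ be the closed set of states that are within $2/g$ of the boundary, or that have three paths with gaps at most $2g^{-1/3}$. Outside a negligible event, an episode that is not ordinary stays in $\mathcal E_M$. Also, by (7), $\sigma(n)=|\Gamma_{pq}(\theta(n))|$ for two paths $p,q\in Q$, one of which is optimal.

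Let $Y_{pq}$ be the closed set on which $p$ or $q$ is optimal. Let $F_{pq}$ be the function $F$ for $Q=\{p,q\}$, and $r_{pq}$ its value of $r_0$. For any $Q$, we have $F\le C_GF_{pq}$. By Lemma 6 and stationarity,
$$R^\pi_M(\Theta)\le\sum_{\{p,q\}}\int_{Y_{pq}}\big(C+C_G\mathbf 1_{\mathcal E_M}\big)\,F_{pq}(|\Gamma_{pq}|)\,d\mu+o(M^{-1/2}).$$

In each integral, use the coordinates of (5) and substitute $y=r_{pq}u$. We have $\int_{\mathbb R}(1+|u|)^{-3/2}du=4$. The closed sets $\mathcal E_M$ decrease to a set that contains no simple point. By the reverse Fatou lemma, each integral is therefore at most $(4C\nu_{pq}+o(1))\,r_{pq}^2$.

Finally, $\sqrt M\,r_{pq}^2$ equals $\sqrt{|p\triangle q|\,|p\cup q|}$ under end-to-end feedback and $|p\triangle q|$ under per-link feedback. Summing over the pairs gives $\limsup_M\sqrt M\,R^\pi_M(\Theta)\le4CW_j$. ∎
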